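\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\Lie}{\mathcal L}

\begin{document}
\begin{frontmatter}

\title{Sharp regret rates of self-triggered safe critic learning for smooth uncertain systems with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much infinite-horizon cost a safe self-triggered controller loses when it learns drift parameters from inexact samples. We consider smooth control-affine systems with a compact safe set, a strict control barrier function, finite optimal cost and a stabilizable linearization. The parameters are assumed to be determined by the Lie derivatives of order less than $k$ of the regressor at the initial state. For a small relative error level $\sigma$ and a small minimum inter-event time $h$, we construct an identifier-critic controller that is safe at all times, drives the state to the origin exponentially, and exceeds the optimal cost of the known plant by $O(h+\sigma^{1/(k+1)})$. It needs no excitation condition on the critic and no differentiability assumption on the value function. If the gradient of the value function is Lipschitz in state and parameter near the initial state, decaying probing improves the bound to $O(h+\sigma^{1/k})$. No deterministic safe controller beats the second rate if a parameter direction that is visible only at order $k$ changes the optimal initial input. None beats the first rate if such a direction breaks a tie between two optimal routes, such as the two sides of an obstacle. Explicit examples attain both rates for every $k$.
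\end{abstract}
\end{frontmatter}

\section{Introduction}

A learning controller in a safety-critical application has to act before its model is accurate, and it often receives only occasional, inexact state samples. Safety and stability are then necessary, but they say little about performance. The purpose of optimal control is a low cost, and the cost paid during learning is part of it.

Adaptive dynamic programming (ADP) approximates the solution of the Hamilton-Jacobi-Bellman (HJB) equation while the plant runs \cite{vl,staf}. State constraints have been added through control barrier functions (CBFs) \cite{ames,cohen}, Lagrange multipliers \cite{bb} and, more recently, barrier states and auxiliary variables \cite{bas,sh2}. Shangguan et al.\ \cite{source} combine robust CBFs, an identifier and a critic with self-triggered updates. Their main result \cite[Theorem 4]{source} states that the state and the critic error are uniformly ultimately bounded (UUB). It assumes a differentiable value function, finite excitation of the identifier, a rank condition on the critic regressors and a gain condition. Its identifier integrates the exact state continuously, and no bound is given on the cost incurred.

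Convergence to the equilibrium is known in related settings with exact, continuous measurements. Karafyllis and Krstic \cite{kk} obtain it by event-triggered least squares, and Lopez and Slotine \cite{ls} adapt optimal policies. Dorsey, Garg and Goel \cite{dgg} prove safety and exponential convergence without persistent excitation, provided that a quadratic program stays feasible. Sampled safety is studied in \cite{ybt,toca}. For known models, the cost of holding the input is analyzed in \cite{bini,grids,bt}. To our knowledge, none of these works bounds the regret of a safe learning controller, that is, its cost minus the optimal constrained cost of the known plant, in terms of the measurement precision.

This paper gives such bounds and shows when they are optimal. Let $\sigma$ be the relative error level, $h$ the minimum inter-event time and $k$ the excitation order of Assumption \ref{as:exc}. For smooth data, small $h$ and $\sigma$, and under Assumptions \ref{as:cbf}--\ref{as:exc}, there are three contributions.
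\begin{enumerate}
\item We replace UUB by exponential convergence, with safety at all times and regret $O(h+\sigma^{1/(k+1)})$ (Theorem \ref{th:main}). The parameter error and the local critic error obey the same bound. The controller uses samples only. The rank condition on the critic, the gain condition and the differentiability of the value function are not needed.
\item If the value function has a Lipschitz gradient near the initial state (Assumption \ref{as:reg}), we improve the bounds to $O(h+\sigma^{1/k})$.
\item We prove matching lower bounds under explicit nondegeneracy conditions (Theorem \ref{th:low}), and verify these conditions in examples for every $k$. In particular, having to choose a side of an obstacle can lower the optimal exponent from $1/k$ to $1/(k+1)$.
\end{enumerate}

Several tools come from earlier work: short probing manoeuvres \cite{ornik}, universal inputs \cite{suss}, Chen-Fliess expansions \cite{fliess}, diminishing excitation \cite{cg}, finite abstractions for optimal control \cite{rr}, a price on updates \cite{gommans}, constraint tightening around a tracked plan \cite{mayne}, and indistinguishable plants in worst-case identification \cite{tse}. The new results are the two regret rates and their optimality. Our controller differs from that of \cite{source}, and we require smoother data. Its critic is a finite table whose size is polynomial in the inverse accuracy but exponential in the dimension. Computation time is neglected.

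\textbf{Notations.} $|\cdot|$ is the Euclidean norm, $|u|_R^2=u^\top Ru$, and $\B_r(x)$ is a closed ball. Gradients are row vectors, $\Lie$ denotes Lie derivatives, and $\mathbf e_i$ are the coordinate vectors. The positive constants $c$, $C$, $\eps_0$ may change from line to line. They depend on the known data, but not on the true parameter, on $h$, $\sigma$, or on the errors.

\section{Preliminaries and problem formulations}

The plant and its sensor are
\begin{gather}
\dot x=\omega(x)\theta+\rho(x)u+d(t),\qquad x(0)=x_0,\qquad y_j=x(t_j)+\varsigma_j,\label{plant}\\
|d(t)|\le\sigma|x(t)|,\qquad |\varsigma_j|\le\sigma|x(t_j)|.\label{noise}
\end{gather}
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the unknown $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$. The known functions $\omega$, $\rho$ are $C^\infty$, and $\omega(0)=0$. The errors $d$ (measurable) and $\varsigma_j$ are arbitrary subject to \eqref{noise}. The setting of \cite{source} has $\sigma=0$. A known drift is included by fixing some components of $\theta$.

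We write $f(x,\vartheta,u)=\omega(x)\vartheta+\rho(x)u$, and call the solutions of $\dot x=f(x,\vartheta,u)$ \emph{model trajectories}.

\subsection{Safety guarantees via control barrier functions}

The safe set $\D=\{x:s(x)\ge0\}$ is compact, with $s\in C^\infty$, $s(0)>0$, $s(x_0)>0$ and $x_0\ne0$. A trajectory is \emph{safe} if it stays in $\D$ at all times. By modifying $\omega$ and $\rho$ outside a neighborhood of $\D$, we may assume that they and all their derivatives are bounded.

\begin{assumption}\label{as:cbf}
(Strict CBF) If $\theta\in\Theta$, $s(x)=0$ and $\Lie_\rho s(x)=0$, then $\Lie_\omega s(x)\theta>0$.
\end{assumption}

This is the inward-pointing condition of \cite{soner}.

\subsection{Constrained optimal control problem}

Let $l(x,u)=x^\top Qx+\frac12|u|_R^2$ with $Q,R\succ0$, and let $\mathcal J=\int_0^\infty l\,dt$. Define $V(x,\vartheta)$ as the infimum of $\mathcal J$ over all safe model trajectories from $x$ with $u\in L^2$. This benchmark knows the parameter, varies the input continuously, and is not restricted by a CBF inequality. Let $A(\vartheta)$ be the Jacobian of $\omega(x)\vartheta$ at $x=0$.

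\begin{assumption}\label{as:stab}
For each $\theta\in\Theta$, $V(x_0,\theta)<\infty$ and $(A(\theta),\rho(0))$ is stabilizable.
\end{assumption}

A \emph{self-triggered controller} is a deterministic rule of the following kind. At $t_j$, starting with $t_0=0$, it uses $y_0,\dots,y_j$ to choose $t_{j+1}>t_j$ and a constant input on $[t_j,t_{j+1})$, and $t_j\to\infty$.

\begin{problem}
Determine the order of the minimax regret
\[
\mathcal R(h,\sigma)=\inf\ \sup_{\theta,d,\varsigma}\ \big[\mathcal J-V(x_0,\theta)\big].
\]
The infimum is over the self-triggered controllers with $t_{j+1}-t_j\ge h$ that are safe for all $\theta\in\Theta$ and all errors satisfying \eqref{noise}.
\end{problem}

Along a safe model trajectory $|f|\le C(|x|+|u|)$, so $|\frac{d}{dt}|x|^2|\le Cl$. Therefore
\begin{equation}\label{energy}
|x(t)|^2\le|x(0)|^2+C\mathcal J,\qquad\text{and }x(t)\to0\text{ if }\mathcal J<\infty.
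\end{equation}

\begin{remark}
Stabilizability is necessary for $V(\cdot,\theta)$ to be differentiable at the origin. Indeed, suppose $w^*A=\lambda w^*$ and $w^*\rho(0)=0$ with $w\neq0$ and $\operatorname{Re}\lambda\ge0$. Then $|\frac d{dt}(e^{-\lambda t}w^*x)|\le Cl$, so $V(x,\theta)\ge c|w^*x|$. The simulation example of \cite{source} has an unstabilizable linearization and is not covered here.
\end{remark}

\section{Constrained HJB equations}

This section collects properties of the known-parameter problem, with constants that are uniform in the parameter. Assumptions \ref{as:cbf} and \ref{as:stab} are in force from now on.

\subsection{Encoding safety via inward variations}

\begin{lemma}\label{le:in}
Fix $T$, $C_0$ and a compact set $\mathcal S\subset\{s>0\}$. There are $c,C>0$ such that the following holds for every safe model trajectory on $[0,T]$ with $\vartheta\in\Theta$, $x(0)\in\mathcal S$ and $\|u\|_{L^2}\le C_0$. Whenever $s(x(t))\le c$, we have $|\Lie_\rho s(x(t))|\ge c$. Moreover, there is $v$ with $|v|\le C(1+|u|)$ for which the solution of
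\[
\dot\xi=f_x\xi+\rho v,\qquad \xi(0)=0,
\]
satisfies $|\xi|\le C$, and $\nabla s(x(t))\xi(t)=1$ whenever $s(x(t))\le c$.
\end{lemma}

\begin{proof}
Suppose that $s$ and $\Lie_\rho s$ both vanish at $x(t)$. Then $t>0$. Put $U=\int_{t-\tau}^t|u|$, which is $o(\sqrt\tau)$ as $\tau\to0$ because $u\in L^2$. On $[t-\tau,t]$ we have $|\Lie_\rho s|\le C(\tau+U)$. Assumption \ref{as:cbf} gives, for small $\tau$,
\[
s(x(t))-s(x(t-\tau))\ge c\tau-C(\tau+U)U>0.
\]
This contradicts safety.

The trajectories in the statement form a compact set in the uniform norm, by the Arzel\`a-Ascoli theorem, weak compactness in $L^2$, and the affine dependence on $u$. Hence $\max\{s,|\Lie_\rho s|\}>c$ on all of them, for some $c<\min_{\mathcal S}s$.

Take a smooth $\chi$ that equals $1$ on $\{x\in\D:s\le c,\ |\Lie_\rho s|\ge c\}$ and vanishes on $\mathcal S$ and near $\{\Lie_\rho s=0\}$. Put $\psi=\chi\Lie_\rho s^\top/|\Lie_\rho s|^2$ and $\Gamma(t)=(\rho\psi)(x(t))$. Solve the linear equation
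\[
\dot z=f_xz+(f_x\Gamma-\dot\Gamma)\alpha,\qquad \alpha=1-\nabla s\,z,\qquad z(0)=0.
\]
Its coefficients are bounded by $C(1+|u|)$, so $|z|\le C$ and $|\dot\alpha|\le C(1+|u|)$. Then $\xi=z+\Gamma\alpha$ and $v=\psi\dot\alpha$ satisfy the variational equation. Finally, $\nabla s\,\xi=\nabla s\,z+\chi\alpha$, which equals $1$ where $\chi=1$.
\end{proof}

\subsection{Optimal controller in the safe set}

Where $V(\cdot,\vartheta)$ is differentiable, put $\kappa(x,\vartheta)=-R^{-1}\rho(x)^\top\nabla_xV(x,\vartheta)^\top$. At an interior point of $\D$, the HJB equation is equivalent to
\begin{equation}\label{hjb}
l(x,u)+\nabla_xV(x,\vartheta)f(x,\vartheta,u)=\tfrac12|u-\kappa(x,\vartheta)|_R^2\qquad\text{for all }u.
\end{equation}

\begin{lemma}\label{le:loc}
There is a ball $\B_{r_0}(0)\subset\{s>0\}$ on which, uniformly in $\vartheta\in\Theta$, the function $V(\cdot,\vartheta)$ is bounded in $C^2$, satisfies \eqref{hjb}, and obeys $c|x|^2\le V\le C|x|^2$.
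\end{lemma}

\begin{proof}
We use the following result \cite{lukes,vds}. If the linearization is stabilizable and $Q,R\succ0$, then \eqref{hjb} has a smooth solution $V_0$ near $0$, with $V_0(0)=0$, $\nabla V_0(0)=0$ and a positive definite Hessian. The graph of $\nabla V_0$ is the stable manifold of a hyperbolic equilibrium of the Hamiltonian system. This manifold depends smoothly on $\vartheta$, so the bounds are uniform on $\Theta$.

For small $x$, the feedback defined by $V_0$ is safe and costs $V_0(x)$. By \eqref{energy}, any safe trajectory of cost at most $V_0(x)$ stays in the domain of $V_0$ and tends to $0$. Integrating \eqref{hjb} shows that its cost is at least $V_0(x)$. Hence $V=V_0$ near $0$.
\end{proof}

\begin{lemma}\label{le:opt}
There are a ball $\B=\B_r(x_0)\subset\{s>0\}$ and a number $\bar V$ with $V\le\bar V$ on $\B\times\Theta$. For each $r_1\in(0,r_0)$ there are $T$ and $C$ such that every $(x,\vartheta)\in\B\times\Theta$ has an optimal pair $(x^*,u^*)$ with the following properties: $|x^*(t)|\le r_1$ for $t\ge T$, and $u^*$ is bounded by $C$ and $C$-Lipschitz on $[0,T+1]$. Equation \eqref{hjb} holds at every interior point of $\B$ where $V(\cdot,\vartheta)$ is differentiable.
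\end{lemma}

Lipschitz continuity of such optimal inputs is classical \cite{hager,gv}. Since we need uniform constants, a proof is given in \ref{app}.

\section{Self-triggered mechanism}

The mechanism has two parts. A plan fixes aperiodic update instants and a safety margin. A slowly sampled linear feedback keeps the plant near the plan.

\subsection{Triggering instants for safety and performance}

\begin{lemma}\label{le:hold}
For each $\Lambda_0>0$ there are $C,\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $(\bar x,\vartheta)\in\B\times\Theta$, some piecewise constant input on a bounded interval has the following properties. It is bounded by $C$. It consists of at most $C\eps^{-1/2}$ holds, with lengths in $\eps\mathbb Z\cap(0,1]$. Its model trajectory from $\bar x$ satisfies $s\ge\Lambda_0\eps$, ends in $\B_{\eps/4}(0)$, and costs at most $V(\bar x,\vartheta)+C\eps$.
\end{lemma}

\begin{proof}
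Take $T$ and $(x^*,u^*)$ from Lemma \ref{le:opt} for a small fixed $r_1$. Take $v,\xi$ from Lemma \ref{le:in} on $[0,T+1]$. Put $\tau_1=\eps\lceil\eps^{-1/2}\rceil$, and let $T'\in[T,T+1]$ be a multiple of $\tau_1$. Let $\Pi$ denote averaging over consecutive intervals of length $\tau_1$.

On $[0,T']$ apply $u=\Pi(u^*+\Lambda\eps v)$. In this paragraph, $\eps$ is small in terms of $\Lambda$, and the constants do not depend on $\Lambda$. Write $u-u^*=\Lambda\eps v+\dot Y$ with $Y(0)=0$. Then $|\dot Y|\le C\sqrt\eps$. Since $Y$ vanishes at the multiples of $\tau_1$, also $|Y|\le C\eps$. The function $z=x-x^*-\Lambda\eps\xi-\rho(x^*)Y$ satisfies
\[
\dot z=f_xz+\Big(f_x\rho-\frac{d\rho}{dt}\Big)Y+O\big(|x-x^*|^2+\sqrt\eps\,|x-x^*|\big),
\]
with coefficients evaluated along $(x^*,u^*)$. As long as $|x-x^*|\le\sqrt\eps$, Gronwall's inequality gives $|z|\le C\eps$. Hence $x=x^*+\Lambda\eps\xi+O(\eps)$ on all of $[0,T']$. It follows that $s(x)\ge(\Lambda-C)\eps$ where $s(x^*)\le c$, and $s(x)\ge c/2$ elsewhere.

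Fix $\Lambda\ge\Lambda_0+C$. Averaging does not increase $\int|u|_R^2$, and $V$ is Lipschitz near $0$. Therefore
\[
\int_0^{T'}l\,dt+V(x(T'),\vartheta)\le V(\bar x,\vartheta)+C\eps.
\]

After $T'$, hold $\kappa(x(t_j),\vartheta)$ on $[t_j,t_j+\tau_j)$. If $\tau_j$ is at most a small constant $\bar\tau\le1$, then $|u-\kappa(x(t),\vartheta)|\le C\tau_j|x(t)|$. By \eqref{hjb}, $\dot V\le-2\gamma V$ for some $\gamma>0$. So for small $r_1$ the state stays in $\B_{r_0}(0)$, and $|x(t)|\le Ce^{-\gamma(t-T')}$. Choose $\tau_j$ as the largest multiple of $\eps$ not exceeding $\min\{\bar\tau,\sqrt\eps\,e^{\gamma(t_j-T')/2}\}$. By \eqref{hjb}, the cost after $T'$ exceeds $V(x(T'),\vartheta)$ by at most
\[
C\eps\int_0^\infty e^{\gamma t}e^{-2\gamma t}dt\le C\eps.
\]
The ball $\B_{\eps/4}(0)$ is reached after a time $O(\log(1/\eps))$. Integrating the reciprocal hold length over that time bounds the number of holds by $C\eps^{-1/2}+C\log(1/\eps)$.
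\end{proof}

\subsection{Sampled tracking for stability}

\begin{definition}
An \emph{$\eps$-plan} for $\vartheta$ is a right-continuous pair $(\hat x,\hat u)$ on $[0,\infty)$ with $\hat x\in\D$, cost $\hat{\mathcal J}\le\bar V+1$, and finitely many update instants, all in $\eps\mathbb Z$. Between these instants, $\hat u$ is constant and $\hat x$ is a model trajectory. The jumps of $\hat x$ have total size at most $\eps$. After the last instant, $(\hat x,\hat u)=0$.
\end{definition}

By compactness, there are finitely many pairs $(K,P)$ with $P\succ0$ such that each $\vartheta\in\Theta$ has one for which $x^\top Px$ is a strict Lyapunov function of $A(\vartheta)+\rho(0)K$, with a uniform margin. The transition matrix of this loop sampled with period $\tau$ is $I+\tau(A+\rho(0)K)+O(\tau^2)$. So there are $\tau_0>0$ and $\beta<1$ such that it contracts the $P$-norm by $\beta$ for all $\tau\in[\tau_0/2,\tau_0]$. Choose such a $\tau$ in $\eps\mathbb Z$. With time counted from the start of the plan, apply
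\begin{equation}\label{track}
u(t)=\hat u(t)+K\big(y(i\tau)-\hat x(i\tau)\big),\qquad i\tau\le t<(i+1)\tau,
\end{equation}
where $y(i\tau)$ is the sample taken at $i\tau$.

\begin{lemma}\label{le:track}
There are $C_1,\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and every $\eps$-plan. If $|x(0)-\hat x(0)|\le2\eps$, $|\theta-\vartheta|\le\eps$ and $\sigma\le\eps$, then the plant under \eqref{track} satisfies
\[
\sup_t|x-\hat x|\le C_1\eps,\qquad \mathcal J\le\hat{\mathcal J}+C_1\eps,
\]
and $x(t)\to0$ exponentially.
\end{lemma}

\begin{proof}
Put $z=x-\hat x$, $z_i=z(i\tau)$ and $I_i=[i\tau,(i+1)\tau]$. Let $b_i=\int_{I_i}(|\hat x|+|\hat u|)\,dt$. Let $o_i$ be the total jump of $\hat x$ in $(i\tau,(i+1)\tau]$, and put $w_i=o_i+\eps b_i$. The cost bound gives $\sum b_i^2\le C$, so $\|w\|_{\ell^2}\le C\eps$. Since $|\dot{\hat x}|\le C(|\hat x|+|\hat u|)$, we also have $\sup_{I_i}|\hat x|\le C(b_i+o_i)$.

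Between jumps, $\dot z=A(\vartheta)z+\rho(0)Kz_i+\varrho$ on $I_i$, where
\[
|\varrho|\le C\big(|\hat x|+|\hat u|+\min\{|z|,1\}+\eps\big)\big(|z|+|z_i|\big)+C\eps\sup_{I_i}|\hat x|.
\]
Gronwall's inequality gives $\sup_{I_i}|z|\le C(|z_i|+w_i)$. As long as $|z_i|\le\sqrt\eps$, variation of constants then gives
\[
|z_{i+1}|_P\le(\beta_1+Cb_i)|z_i|_P+Cw_i,\qquad \beta_1=(1+\beta)/2,
\]
for small $\eps$. By the Cauchy-Schwarz inequality, any $j$ consecutive factors $\beta_1+Cb_i$ have product at most
\[
\beta_1^{\,j}e^{C\sqrt j}\le C\beta_2^{\,j},\qquad \beta_2=(1+\beta_1)/2.
\]
Hence $|z_i|\le C\beta_2^i|z_0|+C\sum_{j<i}\beta_2^{i-1-j}w_j\le C\eps$. This closes the induction and yields $\|(z_i)\|_{\ell^2}\le C\eps$.

Consequently $\|z\|_{L^\infty}+\|z\|_{L^2}+\|u-\hat u\|_{L^2}\le C\eps$. The cost bound follows because $l$ is quadratic. After the plan ends, $b_i=w_i=0$, and the recursion gives exponential decay.
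\end{proof}

\section{Online safety-embedded critic learning framework}

We now build the identifier and the critic, combine them with the mechanism above, and prove the upper and lower bounds.

\subsection{Parameter estimation}

Let $F_0=\omega\theta$, and let $F_1,\dots,F_m$ be the columns of $\rho$. A \emph{Lie derivative of order $j$} is an expression $\Lie_{F_{i_1}}\cdots\Lie_{F_{i_j}}$, applied componentwise. Order zero means the function itself.

\begin{assumption}\label{as:exc}
(Excitation order $k$) There is an integer $k\ge1$ with the following property. For each $\theta\in\Theta$ and each nonzero $\Delta\in\operatorname{span}(\Theta-\Theta)$, some Lie derivative of $\omega\Delta$ of order at most $k-1$ is nonzero at $x_0$.
\end{assumption}

By compactness, after shrinking $\B$, the largest of these derivatives is at least $c|\Delta|$ at every point of $\B$.

\begin{remark}
Let $\omega,\rho$ be analytic near $\D$. Then Assumption \ref{as:exc} holds for some $k$ if, for each $\theta\in\Theta$, some safe piecewise constant input satisfies the finite excitation condition of \cite{source}. Indeed, if all Lie derivatives of $\omega\Delta$ vanish at $x_0$, analyticity makes them vanish along each successive hold. Then $\omega(x(t))\Delta\equiv0$, contradicting excitation. The rank condition is open in $\theta$, so one $k$ serves all of $\Theta$.
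\end{remark}

We first construct a probing sequence that depends only on $m$ and $k$. Consider the free associative algebra on $X_0,\dots,X_m$, truncated after degree $2k-1$. For $\nu\in\{0,\mathbf e_1,\dots,\mathbf e_m\}$ put $E(\nu)=\exp(X_0+\sum_i\nu^iX_i)$.

The span of all finite products of the $E(\nu)$, including the empty product, is a subalgebra. It contains $\log E(\nu)$, which is a polynomial in $E(\nu)$. So it contains every $X_i$ and is the whole algebra. Each product is invertible, so its extensions on the right also span the algebra. By extending repeatedly, we obtain $\nu_1,\dots,\nu_M$ such that
\begin{equation}\label{span}
S_j=E(\nu_1)\cdots E(\nu_j),\quad 0\le j\le M,\qquad\text{span the algebra.}
\end{equation}

A \emph{window $(b,a,\delta)$} applies the inputs $b+a\nu_j$, $j=1,\dots,M$, each for a time $\delta$. Let $\bar\sigma\ge\sigma$ be positive. Let $x_\vartheta$ be the model trajectory that starts from the first sample of the window and uses the same input. The estimate $\hat\theta$ minimizes
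\begin{equation}\label{id}
\max_j|y_j-x_\vartheta(t_j)|
\end{equation}
over a finite $\bar\sigma$-net of $\Theta$, where $j$ runs over the samples of the window.

\begin{lemma}\label{le:id}
Let Assumption \ref{as:exc} hold and fix a bound on $|b|$. There are $C,\delta_0>0$ such that, if the first sample lies in $\B$, $\delta\le\delta_0$ and $\delta\le a\le1$, then
\begin{equation}\label{iderr}
|\hat\theta-\theta|\le\frac{C\bar\sigma}{\delta^ka^{k-1}}.
\end{equation}
If $k=1$, the window may be replaced by any input with a fixed bound, applied for a time $\bar t\le\delta_0$ and sampled at both ends. Then $|\hat\theta-\theta|\le C\bar\sigma/\bar t$.
\end{lemma}

\begin{proof}
The net point nearest to $\theta$ makes \eqref{id} at most $C\bar\sigma$. Hence
\begin{equation}\label{res}
\max_j|x_\theta(t_j)-x_{\hat\theta}(t_j)|\le C\bar\sigma.
\end{equation}
Count time from the start of the window. Put $\Delta=\theta-\hat\theta$ and $Y(t)=\int_0^t\omega(x_\theta)\Delta$. The difference $z=x_\theta-x_{\hat\theta}$ satisfies $|\dot z-\dot Y|\le C|z|$. So, on $[0,M\delta]$,
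\begin{equation}\label{zY}
\sup|z-Y|\le C\delta\sup|Y|.
\end{equation}

The pair $(x_\theta,Y)$ is driven by the fields $G_0=(\omega\theta+\rho b,\ \omega\Delta)$ and $G_i=(F_i,0)$, $i\geq1$. For a word $w=i_1\cdots i_q$, let $c_w$ be the value of $\Lie_{G_{i_1}}\cdots\Lie_{G_{i_q}}Y$ at the initial point. Let $|w|=q$, and let $\|w\|$ count the nonzero letters. Then $c_w=0$ unless the last letter is $0$, and in that case $c_w$ is a Lie derivative of $\omega\Delta$ along $F_0+\rho b,F_1,\dots,F_m$.

Taylor's formula, applied over the successive holds, gives
\begin{equation}\label{cf}
Y(j\delta)=\sum_{|w|\le2k-1}\delta^{|w|}a^{\|w\|}c_wS_j(w)+O(\delta^{2k}|\Delta|),
\end{equation}
where $S_j(w)$ is the coefficient of $w$ in $S_j$. The same expansion holds between samples, with bounded coefficients in place of $S_j(w)$.

Let $\mu=\max_{|w|\le2k-1}\delta^{|w|}a^{\|w\|}|c_w|$. Replacing $F_0$ by $F_0+\rho b$ is a linear change of the fields with bounded inverse. So Assumption \ref{as:exc} gives a word with $|w|\le k$, $\|w\|\le k-1$ and $|c_w|\ge c|\Delta|$. Therefore
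\[
\mu\ge c\,\delta^ka^{k-1}|\Delta|\ge c\,\delta^{2k-1}|\Delta|,
\]
and the remainder in \eqref{cf} is $O(\delta\mu)$. By \eqref{span}, $\max_j|Y(j\delta)|\ge(c-C\delta)\mu$, while $\sup|Y|\le C\mu$. For small $\delta$, \eqref{zY} gives $\max_j|z(j\delta)|\ge c\mu$. Together with \eqref{res}, this proves \eqref{iderr}.

For $k=1$, we have $z(\bar t)=\bar t\,\omega(x_\theta(0))\Delta+O(\bar t^{\,2}|\Delta|)$ for any bounded input. The last claim follows from \eqref{res}.
\end{proof}

\subsection{Value function approximation}

Fix $\Lambda_s$ as $C_1$ times a Lipschitz constant of $s$ on the unit neighborhood of $\D$. Let $\bar U-1$ be the input bound of Lemma \ref{le:hold} for $\Lambda_0=\Lambda_s+1$. For given $\eps$ and $\vartheta$, we define a finite graph with nodes $\eps^4\mathbb Z^n\cap\D$.

Let $u\in\eps^4\mathbb Z^m$ with $|u|\le\bar U$, and let $\tau'\in\eps\mathbb Z\cap(0,1]$. There is an edge $g\to g'$ labelled $(u,\tau')$ if the model trajectory from $g$ with constant input $u$ satisfies $s\ge\Lambda_s\eps$ on $[0,\tau']$ and ends within $\eps^3$ of $g'$. The weight of the edge is $\int_0^{\tau'}l\,dt+\eps^{3/2}$. The last term is the price of one update. The critic is the table defined by
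\begin{equation}\label{bell}
W(g)=\begin{cases}0,&|g|\le\eps/2,\\ \min_{g\to g'}\{\text{weight}+W(g')\},&\text{otherwise.}\end{cases}
\end{equation}
Value iteration started from $+\infty$ computes it in finitely many sweeps, since \eqref{bell} is a shortest path problem with positive weights. No excitation is involved. We write $W^\eps(x,\vartheta)$ for the entry at a lattice point nearest to $x$.

\begin{prop}\label{pr:critic}
For $\eps\le\eps_0$ and $(\bar x,\vartheta)\in\B\times\Theta$,
\[
|W^\eps(\bar x,\vartheta)-V(\bar x,\vartheta)|\le C\eps.
\]
A shortest path from the node of $\bar x$, followed by a jump to $0$, is an $\eps$-plan with at most $C\eps^{-1/2}$ holds. If $|x(0)-\bar x|$, $|\theta-\vartheta|$ and $\sigma$ are at most $\eps$, then tracking this plan by \eqref{track} is safe, converges exponentially, and costs at most $V(\bar x,\vartheta)+C\eps$. Moreover, $V$ is Lipschitz on $\B\times\Theta$.
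\end{prop}

\begin{proof}
Take the input of Lemma \ref{le:hold}. Round its values, and the states at its update instants, to the grids. On each hold this changes the trajectory and its cost by $O(\eps^4)$. We obtain a path of the graph to a terminal node. Its updates cost $O(\eps^{3/2}\eps^{-1/2})$, so
\[
W^\eps(\bar x,\vartheta)\le V(\bar x,\vartheta)+C\eps\le\bar V+1.
\]

Let a shortest path have $N$ edges. Then $N\le(\bar V+1)\eps^{-3/2}$, so its jumps total at most $N\eps^3+\eps/2\le\eps$. Hence it is an $\eps$-plan, with $W^\eps=\hat{\mathcal J}+N\eps^{3/2}$ and $s(\hat x)\ge\Lambda_s\eps$. Lemma \ref{le:track} gives safety, convergence and the cost bound.

Applying this with $x(0)=\bar x$, $\theta=\vartheta$ and $\sigma=0$ gives $V(\bar x,\vartheta)\le\hat{\mathcal J}+C_1\eps$. This proves the lower bound on $W^\eps$, and also $N\eps^{3/2}\le C\eps$.

Finally, take $\sigma=0$ and $\eps=|x-\bar x|+|\theta-\vartheta|$. The cost bound gives $V(x,\theta)\le V(\bar x,\vartheta)+C\eps$ for nearby points of $\B\times\Theta$. Since $V$ is bounded there, it is Lipschitz.
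\end{proof}

\subsection{Stability and regret analysis}

The controller has a learning phase and a final phase. The learning phase has two modes. The second mode requires the following regularity.

\begin{assumption}\label{as:reg}
On some ball around $x_0$, $V(\cdot,\vartheta)$ is differentiable for all $\vartheta\in\Theta$, and $\nabla_xV$ is Lipschitz in $(x,\vartheta)$.
\end{assumption}

Under this assumption we shrink $\B$ into that ball and define the critic policy
\[
\hat\kappa(y,\vartheta)=-R^{-1}\rho(y)^\top\sum_{i=1}^n\frac{W^\eps(y+\sqrt\eps\,\mathbf e_i,\vartheta)-W^\eps(y,\vartheta)}{\sqrt\eps}\,\mathbf e_i.
\]
Proposition \ref{pr:critic} gives
\begin{equation}\label{pol}
|\hat\kappa-\kappa|\le C\sqrt\eps\qquad\text{on }\B_{3r/4}(x_0)\times\Theta.
\end{equation}

\emph{Mode I.} Put $\eps=\max\{h,\sigma^{1/(k+1)}\}$ and $\bar\sigma=\eps^{k+1}$. Run the single window $(0,1,\eps)$ and compute $\hat\theta$.

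\emph{Mode II.} Put $\eps=\max\{h,\sigma^{1/k}\}$ and $\bar\sigma=\eps^k$, and start with any $\hat\theta\in\Theta$. For $i=0,\dots,I=\lfloor\frac12\log_2(1/\eps)\rfloor$, run the window
\[
(b_i,a_i,\delta_i)=\big(\hat\kappa(y,\hat\theta),\ 2^{-i},\ 2^i\eps\big),
\]
where $y$ is the current sample, and then update $\hat\theta$. Finish with one more step, followed by an update of $\hat\theta$:
\begin{itemize}
\item if $k\ge2$, run the window $(\hat\kappa(y,\hat\theta),\eps^{1/3},\eps^{1/3})$;
\item if $k=1$, apply $\hat\kappa(y_j,\hat\theta)$ on $\lfloor\bar t/\sqrt\eps\rfloor$ holds of length $\sqrt\eps$, where $\bar t$ is a small constant.
\end{itemize}

\emph{Final phase.} Put $\eps_1=C_2\eps$ for a large constant $C_2\ge1$. Compute the critic $W^{\eps_1}(\cdot,\hat\theta)$, and track by \eqref{track} a shortest path from the last sample.

\begin{thm}\label{th:main}
Let Assumptions \ref{as:cbf}--\ref{as:exc} hold. Use Mode I, or use Mode II if Assumption \ref{as:reg} also holds, with the corresponding $\eps$. There are $C,\eps_0>0$ such that, if $0<\eps\le\eps_0$, the following hold for all $\theta\in\Theta$ and all errors satisfying \eqref{noise}.
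\begin{enumerate}
\item[(i)] $x(t)\in\D$ for all $t\ge0$, and $x(t)\to0$ exponentially.
\item[(ii)] All inter-event times are at least $\eps\ge h$, and $[0,t]$ contains at most $C(\eps^{-1/2}+t)$ triggering instants.
\item[(iii)] The final estimate and critic satisfy $|\hat\theta-\theta|\le C\eps$ and
\[
\sup_{x\in\B}|W^{\eps_1}(x,\hat\theta)-V(x,\theta)|\le C\eps.
\]
\item[(iv)] $\mathcal J\le V(x_0,\theta)+C\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $t_*$ be the end of the learning phase. During that phase the inputs are uniformly bounded, and $t_*\le\bar t+C\eps^{1/3}$. For small $\bar t$ and $\eps$, the state therefore stays in $\B_{r/2}(x_0)$, and the samples stay in $\B_{3r/4}(x_0)$. In particular, the phase is safe. We claim that
\begin{equation}\label{claim}
|\hat\theta-\theta|\le C\eps,\qquad \int_0^{t_*}l\,dt+V(x(t_*),\theta)\le V(x_0,\theta)+C\eps.
\end{equation}

\emph{Mode I.} Lemma \ref{le:id} gives $|\hat\theta-\theta|\le C\eps^{k+1}/\eps^k$. The second inequality follows from $t_*=M\eps$ and the Lipschitz continuity of $V$.

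\emph{Mode II.} By \eqref{hjb},
\begin{equation}\label{gap}
\int_0^{t_*}l\,dt+V(x(t_*),\theta)-V(x_0,\theta)\le\frac12\int_0^{t_*}|u-\kappa(x,\theta)|_R^2\,dt+C\sigma.
\end{equation}
For $i\le I$ we have $\delta_i\le\sqrt\eps\le a_i$ and $\delta_ia_i=\eps$. By Lemma \ref{le:id}, the parameter error after window $i$ is at most
\[
\frac{C\eps^k}{\delta_i^ka_i^{k-1}}=C2^{-i}.
\]
So the error at the start of window $i$ is at most $Ca_i$, which is also trivially true for $i=0$. By \eqref{pol} and the Lipschitz continuity of $\kappa$, during window $i$,
\[
|u-\kappa(x,\theta)|\le C(a_i+\delta_i+\sigma+\sqrt\eps)\le Ca_i.
\]
This window contributes at most $C\delta_ia_i^2=C\eps2^{-i}$ to \eqref{gap}, and these terms sum to $O(\eps)$. After window $I$, the parameter error is at most $C\sqrt\eps$.

If $k\ge2$, the last window has $|u-\kappa|\le C\eps^{1/3}$ for a time $M\eps^{1/3}$, so it contributes $O(\eps)$. It leaves the parameter error
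\[
C\eps^{k-(2k-1)/3}=C\eps^{(k+1)/3}\le C\eps.
\]
If $k=1$, the last step has $|u-\kappa|\le C\sqrt\eps$ for a time at most $\bar t$, so it also contributes $O(\eps)$. By the last part of Lemma \ref{le:id}, it leaves the error $C\eps/\bar t$. This proves \eqref{claim}.

\emph{Final phase.} Choose $C_2$ so that $|\hat\theta-\theta|$, $\sigma$ and the error of the last sample $y$ are all at most $\eps_1$. Proposition \ref{pr:critic} then gives (i) and (iii). It bounds the cost after $t_*$ by
\[
V(y,\hat\theta)+C\eps\le V(x(t_*),\theta)+C\eps.
\]
Adding \eqref{claim} gives (iv).

The learning phase has $O(\eps^{-1/2})$ holds, each of length at least $\eps$. The later instants lie in $t_*+\eps_1\mathbb Z$. They consist of $O(\eps^{-1/2})$ plan updates and of samples with period at least $\tau_0/2$. This proves (ii).
\end{proof}

\subsection{Optimality of the rates}

Call $\Delta$ \emph{$k$-hidden at $\theta_0$} if all Lie derivatives of $\omega\Delta$ of order at most $k-2$, formed with $F_0=\omega\theta_0$, vanish at $x_0$. Every direction is $1$-hidden. If $k\ge2$ is the least integer allowed in Assumption \ref{as:exc}, a nonzero $k$-hidden direction exists at some parameter. The next theorem applies when such a direction matters for the first decision.

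\begin{thm}\label{th:low}
Let Assumptions \ref{as:cbf} and \ref{as:stab} hold, and let $h,\sigma$ be small.

(a) Let $\theta_1,\theta_2\in\Theta$, with $\theta_2-\theta_1$ $k$-hidden at $\theta_1$. Suppose that $V(\cdot,\theta_1)$ and $V(\cdot,\theta_2)$ are differentiable at $x_0$, and that $\kappa(x_0,\theta_1)\ne\kappa(x_0,\theta_2)$. Then
\[
\mathcal R(h,\sigma)\ge c\max\{h,\sigma^{1/k}\}.
\]

(b) Let $\Delta$ be $k$-hidden at $\theta_0$, with $\theta_0+g\Delta\in\Theta$ for small $|g|$. Suppose that there is a tie, in the sense that
\begin{equation}\label{tie}
V(x,\theta_0+g\Delta)=V(x_0,\theta_0)+\min_{i=1,2}\{q_i^\top(x-x_0)+\pi_ig\}+o(|x-x_0|+|g|),
\end{equation}
where $\pi_1<\pi_2$ and $\rho(x_0)^\top q_1\ne\rho(x_0)^\top q_2$. Then
\[
\mathcal R(h,\sigma)\ge c\max\{h,\sigma^{1/(k+1)}\}.
\]
\end{thm}

\begin{proof}
In case (a), put $t=\max\{h,c_0\sigma^{1/k}\}$, $\theta_0=\theta_1$, $\Delta=\theta_2-\theta_1$ and $q_i=\nabla_xV(x_0,\theta_i)^\top$. In case (b), put $t=\max\{h,c_0\sigma^{1/(k+1)}\}$, $\theta_1=\theta_0+t\Delta$ and $\theta_2=\theta_0-t\Delta$. The small constant $c_0$ is fixed below. We may assume $t>0$, and we take $d=0$ throughout.

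Fix a safe controller. We may assume that its worst-case regret is at most $t$. In every run and for every $t'$, dynamic programming bounds the regret from below by
\begin{equation}\label{dp}
\int_0^{t'}l+V(x(t'),\theta)-V(x_0,\theta).
\end{equation}

\emph{Step 1: the initial input is moderate.} Run the controller on $\theta_1$ with exact samples, and call the input $u$. Let $t'\le t$ be no later than the first exit from $\B$. Since $V$ is Lipschitz, \eqref{dp} gives
\[
t\ge c\int_0^{t'}|u|^2-C\int_0^{t'}(1+|u|).
\]
Hence $\int_0^{t'}|u|^2\le Ct$, and the state moves by at most $Ct$. For small $t$ there is no exit, and $\int_0^t(1+|u|)\le Ct$.

\emph{Step 2: the two plants receive the same input on $[0,t)$.} If $t=h$, this holds because there is no sample in $(0,t)$. Otherwise, let $x_\vartheta$ be the model trajectory from $x_0$ under $u$. Along $x_{\theta_0}$, the Lie derivatives of $\omega\Delta$ of order $k-1$ are bounded, and those of lower order start at zero. Integrating $k-1$ times gives $|\omega(x_{\theta_0})\Delta|\le Ct^{k-1}$ on $[0,t]$. By Gronwall's inequality,
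\[
|x_{\theta_0+g\Delta}-x_{\theta_0}|\le C|g|t^k\qquad\text{on }[0,t].
\]
Thus $|x_{\theta_1}-x_{\theta_2}|\le Ct^k$ in case (a), and $|x_{\theta_1}-x_{\theta_2}|\le Ct^{k+1}$ in case (b). Since $x_0\ne0$, for small $c_0$ this is at most $\sigma|x_{\theta_2}|$. The plant $\theta_2$ may therefore report the samples of $x_{\theta_1}$. By induction over the samples, it receives the input $u$.

\emph{Step 3: this input is poor for one of them.} Put
\[
u_i=-R^{-1}\rho(x_0)^\top q_i,\qquad E_i=\frac12\int_0^t|u-u_i|_R^2.
\]
Then $E_1+E_2\ge\frac t4|u_1-u_2|_R^2$, so $\max_iE_i\ge ct$.

Let $\vartheta_i=\theta_i$ in case (a), and $\vartheta_i=\theta_0$ in case (b). In both cases,
\[
V(x,\vartheta_i)\le V(x_0,\vartheta_i)+q_i^\top(x-x_0)+o(|x-x_0|).
\]
Dynamic programming with the constant input $u_i$ over a short time gives $l(x_0,u_i)+q_i^\top f(x_0,\vartheta_i,u_i)\ge0$. Completing the square yields, for all $u'$,
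\begin{equation}\label{sq}
l(x_0,u')+q_i^\top f(x_0,\vartheta_i,u')\ge\tfrac12|u'-u_i|_R^2.
\end{equation}
By Step 1,
\[
x_{\theta_i}(t)-x_0=\int_0^tf(x_0,\vartheta_i,u)+O(t^2),\qquad \int_0^tl(x_{\theta_i},u)=\int_0^tl(x_0,u)+O(t^2).
\]
Insert these and \eqref{sq} into \eqref{dp} with $t'=t$. In case (a), the regret for $\theta_i$ is at least $E_i-o(t)$. In case (b), \eqref{tie} shows that the regrets for $\theta_1$ and $\theta_2$ are at least
\[
\min\{E_1,\ E_2+(\pi_2-\pi_1)t\}-o(t)\quad\text{and}\quad\min\{E_1+(\pi_2-\pi_1)t,\ E_2\}-o(t),
\]
respectively. The $o(t)$ terms do not depend on the controller. In both cases, one of the two regrets is at least $ct$.
\end{proof}

Together, the two theorems give the following for small $h,\sigma$, not both zero, under Assumptions \ref{as:cbf}--\ref{as:exc} and with the same $k$ throughout:
\begin{equation}\label{law}
\mathcal R(h,\sigma)\asymp\begin{cases}h+\sigma^{1/k}&\text{under Assumption \ref{as:reg} and condition (a),}\\ h+\sigma^{1/(k+1)}&\text{under condition (b).}\end{cases}
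\end{equation}

\begin{remark}
A hidden parameter change of size $g$ cannot be detected before $gt^k\approx\sigma$. In case (a), a change of size one costs $t$ until it is detected. At a tie, a change of size $g$ already switches the best route. Committing to the wrong route then costs $g$, and hesitating costs $t$. The worst case is $g\approx t$, which explains the additional power.
\end{remark}

\section{Analytical validation studies}

We verify that both cases of \eqref{law} occur for every $k\ge1$. In both examples $Q$ and $R$ are identity matrices.

\subsection{Obstacle avoidance}

Identify $x\in\mathbb R^2$ with $z\in\mathbb C$. Let
\[
s=\big(|z^2-2|^2-1\big)\big(25-|z^2-2|^2\big),\qquad x_0=2,\qquad\Theta=[-1,1].
\]
The map $w=z^2$ sends $\D$ onto the annulus $1\le|w-2|\le5$. The hole lies between the initial point $w=4$ and the target $w=0$. Put $\phi=\arg(z^2-2)$, and consider
\[
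\dot x=\theta\,\omega(x)+u,\qquad\omega=b(\phi)\nabla\phi^\top,\qquad b(\phi)=(1+\sin\phi)\sin^{k-1}\phi.
\]
The field $\omega$ is single-valued and smooth near $\D$, and $|\omega|\le C|x|$. Since $\rho=I$ and $\nabla s\ne0$ on $\{s=0\}$, Assumptions \ref{as:cbf} and \ref{as:stab} hold. The field vanishes at $x_0$ to order exactly $k-1$. So Assumption \ref{as:exc} holds, and $\Delta=1$ is $k$-hidden at $\theta_0=0$.

The cost of a safe path is
\[
\mathcal J=\mathcal J_0-\theta\int b(\phi)\,d\phi+\frac{\theta^2}2\int|\omega|^2dt,\qquad \mathcal J_0=\int\Big(|z|^2+\frac12|\dot z|^2\Big)dt.
\]
We have $\mathcal J_0\ge2^{-1/2}\int|\dot w|\,dt$, with equality for the parametrization $|\dot z|=\sqrt2|z|$. A path of finite cost ends with $\phi$ equal to an odd multiple of $\pi$.

For the end values $\pm\pi$, the shortest path in the annulus consists of a tangent segment, an arc of the inner circle and a second tangent segment. Its length $L_\pm(w)$ is smooth near $w=4$. At that point $L_+=L_-$, and the gradients are $(\sqrt3/2,\mp1/2)$. Paths with other end values are longer by a fixed amount. Since $|\mathcal J-\mathcal J_0|\le C|\theta|\mathcal J_0$ and $\int|\omega|^2\le C\mathcal J_0$, near $(x_0,0)$ we obtain
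\[
V(x,\theta)=\min_\pm\Big\{\frac{L_\pm(z^2)}{\sqrt2}-\theta\int_{\phi(x)}^{\pm\pi}b\Big\}+O(\theta^2).
\]
The two state gradients differ, and the two slopes in $\theta$ differ by $\int_{-\pi}^\pi b>0$. Thus \eqref{tie} holds, and $\mathcal R(h,\sigma)\asymp h+\sigma^{1/(k+1)}$.

\subsection{A regular value function}

Let $n=k$, $x_0=\mathbf e_k$ and $\Theta=[0,\bar\theta]$, and consider
\[
\dot x_i=x_{i+1}\quad(i<k),\qquad\dot x_k=\theta x_1+u.
\]
The unconstrained optimal cost is $\frac12x^\top P(\theta)x$, where the Riccati solution $P$ is smooth in $\theta$. Take $s=c_s-x^\top P(0)x$. Choose $c_s$ so large that all unconstrained optimal trajectories from $\B_1(x_0)$ are strictly safe. Then Assumptions \ref{as:stab} and \ref{as:reg} hold. Where $\Lie_\rho s=0$, the uncertain term does not affect $\dot s$, and the Riccati equation gives $\dot s=2|x|^2$. So Assumption \ref{as:cbf} holds.

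The Lie derivatives of the regressor $x_1$ vanish at $x_0$ up to order $k-2$, and $\Lie_{F_0}^{k-1}x_1=x_k=1$ there. So Assumption \ref{as:exc} holds, and the uncertain direction is $k$-hidden.

For $\theta>0$ put $\lambda=\theta^{1/k}$. The variable $\zeta=\sum_i\lambda^{k-i}x_i$ satisfies $\dot\zeta=\lambda\zeta+u$ and $\zeta(0)=1$. Convergence requires $\int_0^\infty e^{-\lambda t}u\,dt=-1$, so $V(x_0,\theta)\ge\lambda$. Since $\kappa(x_0,\theta)=-P_{kk}(\theta)=-2V(x_0,\theta)$, we have $\kappa(x_0,\bar\theta)\ne\kappa(x_0,0)$ for large $\bar\theta$. Thus condition (a) holds, and $\mathcal R(h,\sigma)\asymp h+\sigma^{1/k}$.

\section{Conclusion and future work}

For smooth systems satisfying Assumptions \ref{as:cbf}--\ref{as:exc} and small $h,\sigma$, self-triggered critic learning from inexact samples can be safe and exponentially convergent, with regret $O(h+\sigma^{1/(k+1)})$. The bound improves to $O(h+\sigma^{1/k})$ under Assumption \ref{as:reg}. Each rate is optimal under the corresponding condition of Theorem \ref{th:low}. The design constants are shown to exist but are not computed. It remains open to attain these rates with a critic that scales well with the dimension, and to find the exact rate when the least visible parameters do not affect the first decision.

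\appendix
\section{Proof of Lemma \ref{le:opt}}\label{app}

\emph{Boundedness and existence.} Fix $\theta\in\Theta$. A safe trajectory of finite cost from $x_0$ lies in the interior of $\B_{r_0}(0)$ at some time, by \eqref{energy}. Up to that time, the trajectory is a $C^1$ function of the initial state, the parameter and the input $u\in L^2$. With $v$ from Lemma \ref{le:in}, the input $u+\lambda v$ gives $s>0$ throughout, for small $\lambda>0$. The same input is then safe and reaches $\B_{r_0}(0)$ for all $(x,\vartheta)$ near $(x_0,\theta)$. Lemma \ref{le:loc} and a finite cover of $\Theta$ give $\B$ and $\bar V$.

A minimizing sequence has a subsequence whose inputs converge weakly in $L^2$ and whose states converge locally uniformly. The limit is optimal by lower semicontinuity. An optimal trajectory enters $\B_{r'}(0)$ by the time $\bar V/(\lambda_{\min}(Q)r'^2)$. For small $r'$ its remaining cost is at most $Cr'^2$, so by \eqref{energy} it stays in $\B_{Cr'}(0)$. This gives $T$.

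\emph{Multipliers.} Put $T_1=T+1$. The pair $(x^*,u^*)$ minimizes $\int_0^{T_1}l\,dt+V(x(T_1),\vartheta)$ among safe trajectories, and the terminal cost is $C^2$ near $x^*(T_1)$. We use the following multiplier rule \cite[Theorem 3.9]{bs}. Let a $C^1$ functional on a Banach space have a local minimum at $u^*$ subject to $G(u)\ge0$, where $G$ is a $C^1$ map into $C[0,T_1]$. Suppose that $G(u^*)+G'(u^*)v>0$ for some $v$. Then the derivative of the functional at $u^*$ is $\int G'(u^*)(\cdot)\,d\mu$ for a measure $\mu\ge0$ supported on $\{G(u^*)=0\}$.

For $G(u)=s(x(\cdot))$, a small multiple of the variation in Lemma \ref{le:in} satisfies the hypothesis. We obtain $\mu\ge0$, supported on $\mathcal K=\{t:s(x^*(t))=0\}\subset(0,T_1)$, and a costate $q$ of bounded variation with
\[
Ru^*=-\rho^\top q,\qquad dq=-(2Qx^*+f_x^\top q)\,dt+\nabla s^\top d\mu,\qquad q(T_1)=\nabla_xV^\top.
\]
In particular, $u^*$ is bounded.

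\emph{Uniform regularity.} Put $g(t)=s(x^*(t))$ and $R_{s\rho}=\Lie_\rho s\,R^{-1}\Lie_\rho s^\top$. By Lemma \ref{le:in}, $R_{s\rho}\ge c$ on $\mathcal K$. Differentiating $\dot g=\Lie_\omega s\,\vartheta-\Lie_\rho s\,R^{-1}\rho^\top q$ gives
\[
d\dot g=\eta\,dt-R_{s\rho}\,d\mu,\qquad|\eta|\le C(1+|u^*|)(1+|q|).
\]
At $t\in\mathcal K$, safety gives $\dot g(t-)\le0\le\dot g(t+)$, whereas the jump of $\dot g$ is nonpositive. So both limits vanish, and $\mu$ has no atoms. For $t'<t''$ in $\mathcal K$, it follows that
\[
\int_{[t',t'']}R_{s\rho}\,d\mu=\int_{t'}^{t''}\eta\,dt.
\]
Hence $\mu$ has a bounded density, and $\dot g$ is Lipschitz. Since $\ddot g=0$ almost everywhere on $\mathcal K$, the density equals $\eta/R_{s\rho}$ there. Therefore
\[
|\dot q|\le C(1+|u^*|)(1+|q|),
\]
with a uniform constant. As $\|u^*\|_{L^2}\le C$, Gronwall's inequality backward from $T_1$ bounds $q$ uniformly. The uniform bounds on $u^*$, $\dot q$ and $\dot u^*$ follow.

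\emph{The HJB equation.} At an interior point of differentiability, dynamic programming with constant inputs gives $l+\nabla_xVf\ge0$ for all $u$. Since $u^*$ is continuous, equality holds for $u=u^*(0)$. Completing the square gives \eqref{hjb}. \qed

\begin{thebibliography}{99}
\bibitem{vl} K.~G. Vamvoudakis, F.~L. Lewis, Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem, Automatica 46 (2010) 878--888.
\bibitem{staf} R.~Kamalapurkar, J.~A. Rosenfeld, W.~E. Dixon, Efficient model-based reinforcement learning for approximate online optimal control, Automatica 74 (2016) 247--258.
\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, P.~Tabuada, Control barrier function based quadratic programs for safety critical systems, IEEE Trans. Automat. Control 62 (2017) 3861--3876.
\bibitem{cohen} M.~H. Cohen, C.~Belta, Safe exploration in model-based reinforcement learning using control barrier functions, Automatica 147 (2023) 110684.
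\bibitem{bb} S.~Bandyopadhyay, S.~Bhasin, HJB based online safe reinforcement learning for state-constrained systems, arXiv:2305.12967 (2023).
\bibitem{bas} T.~Satharasi, T.~E. Ogri, M.~Qureshi, K.~Volle, R.~Kamalapurkar, Safe adaptive feedback control via barrier states, arXiv:2601.00476 (2026).
\bibitem{sh2} Z.~Shangguan, W.~Xiao, Q.~Li, B.~Yang, X.~Guan, Synthesizing safety in infinite-horizon optimal control for disturbed high-relative-degree systems via barrier-regulating auxiliary variables, arXiv:2604.09004 (2026).
\bibitem{source} Z.~Shangguan, B.~Yang, Q.~Li, W.~Xiao, X.~Guan, HJB-based online safety-embedded critic learning for uncertain systems with self-triggered mechanism, arXiv:2507.20545 (2025).
\bibitem{kk} I.~Karafyllis, M.~Krstic, Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Parts I and II, arXiv:1609.03016, arXiv:1609.03017 (2016).
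\bibitem{ls} B.~T. Lopez, J.-J.~E. Slotine, Adaptive variants of optimal feedback policies, arXiv:2104.02709 (2021).
\bibitem{dgg} A.~Dorsey, K.~Garg, A.~Goel, Reach-stabilize control of control-affine systems with unknown affine parameters, arXiv:2610.11900 (2026).
\bibitem{ybt} G.~Yang, C.~Belta, R.~Tron, Self-triggered control for safety critical systems using control barrier functions, American Control Conference, 2019, pp. 4454--4459.
\bibitem{toca} A.~J. Taylor, P.~Ong, J.~Cort\'es, A.~D. Ames, Safety-critical event triggered control via input-to-state safe barrier functions, arXiv:2003.06963 (2020).
\bibitem{bini} E.~Bini, G.~Buttazzo, The optimal sampling pattern for linear control systems, IEEE Trans. Automat. Control 59 (2014) 78--90.
\bibitem{grids} Asymptotically optimal sampling grids for bilinear control systems with application to open quantum systems, arXiv:2612.16753 (2026).
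\bibitem{bt} L.~Bourdin, E.~Tr\'elat, Convergence in nonlinear optimal sampled-data control problems, arXiv:2302.02965 (2023).
\bibitem{ornik} M.~Ornik, S.~Carr, A.~Israel, U.~Topcu, Control-oriented learning on the fly, IEEE Trans. Automat. Control 65 (2020).
\bibitem{suss} H.~J. Sussmann, Single-input observability of continuous-time systems, Math. Systems Theory 12 (1979) 371--393.
\bibitem{fliess} M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, Bull. Soc. Math. France 109 (1981) 3--40.
\bibitem{cg} H.-F. Chen, L.~Guo, Identification and Stochastic Adaptive Control, Birkh\"auser, 1991.
\bibitem{rr} G.~Reissig, M.~Rungger, Symbolic optimal control, IEEE Trans. Automat. Control 64 (2019) 2224--2239.
\bibitem{gommans} T.~Gommans, D.~Antunes, T.~Donkers, P.~Tabuada, M.~Heemels, Self-triggered linear quadratic control, Automatica 50 (2014) 1279--1287.
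\bibitem{mayne} D.~Q. Mayne, M.~M. Seron, S.~V. Rakovi\'c, Robust model predictive control of constrained linear systems with bounded disturbances, Automatica 41 (2005) 219--224.
\bibitem{tse} D.~N.~C. Tse, M.~A. Dahleh, J.~N. Tsitsiklis, Optimal asymptotic identification under bounded disturbances, IEEE Trans. Automat. Control 38 (1993) 1176--1190.
\bibitem{soner} H.~M. Soner, Optimal control with state-space constraint I, SIAM J. Control Optim. 24 (1986) 552--561.
\bibitem{lukes} D.~L. Lukes, Optimal regulation of nonlinear dynamical systems, SIAM J. Control 7 (1969) 75--100.
\bibitem{vds} A.~J. van der Schaft, $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control, IEEE Trans. Automat. Control 37 (1992) 770--784.
\bibitem{hager} W.~W. Hager, Lipschitz continuity for constrained processes, SIAM J. Control Optim. 17 (1979) 321--338.
\bibitem{gv} G.~N. Galbraith, R.~B. Vinter, Lipschitz continuity of optimal controls for state constrained problems, SIAM J. Control Optim. 42 (2003) 1727--1744.
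\bibitem{bs} J.~F. Bonnans, A.~Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.
\end{thebibliography}

\end{document}
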